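# Worst-Case Limits of Lower Bounds on Functional Units for a Fixed Schedule Length

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how tight a polynomial-time lower bound on the number of functional units (FUs) can be, for data flow graphs of unit-time operations and a fixed number $c$ of control steps. We show that the bound of Chaudhuri and Walker always equals the rounded-up LP bound, and we give a closed formula $\Gamma(c)$ for its worst-case ratio to the optimum, up to an additive constant. The formula holds for every $c$ and equals $\sqrt c$ at perfect squares. We then prove that no polynomial-time lower bound has a smaller worst-case ratio, even with a single FU type, unless NP has subexponential-time algorithms. Under the same assumption, the LP bound on total FU area is also worst-case optimal for every fixed $c$ and every fixed set of FU types and areas.**

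## I. Introduction

A high-level synthesis system must decide how many functional units a design needs in order to meet its time constraint. The exact answer is NP-hard to compute, so design space exploration relies on lower bounds. A tight bound can certify that a heuristic schedule is optimal, while a loose one leaves the designer searching for designs that do not exist. It is therefore useful to know whether the looseness of a bound can be removed by a better algorithm.

### A. How Tight Can a Lower Bound Be?

The FU Minimization (FU-Min) problem asks for the least number $m_k^*$ of FUs of type $k$ with which a Data Flow Graph (DFG) can be scheduled in $c$ control steps. Throughout this paper, every operation takes one step.

We say that a lower bound $L$ has *ratio* $\rho$ at schedule length $c$ if, for some constant $b$, every DFG that fits in $c$ steps satisfies $L\le m_k^*\le \rho L+b$. Two lines of earlier work bear on the smallest achievable ratio.

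#### A.1 Bounds Obtained by Relaxation

Fernández and Bussell [2], and later Sharma and Jain [3], bound the FU count by the work that must fall inside each interval of control steps. Gebotys and Elmasry [4] use the LP-relaxation of an integer program.

Chaudhuri and Walker [1], in their Voyager system, compute the best bound obtainable by Lagrangian relaxation of the precedence constraints. They prove that it is at least as tight as these earlier bounds, and they find it exact on all their benchmarks. Their analysis does not say how far the bound can be from $m_k^*$, or whether a method of another kind could do better.

#### A.2 Limits Obtained by Reduction

Most hardness results for precedence-constrained scheduling concern the schedule length. Lenstra and Rinnooy Kan [5] rule out ratios below $4/3$ unless P = NP. Svensson [6] rules out ratios below 2 under a variant of the Unique Games Conjecture.

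Bazzi and Norouzi-Fard [7] base the factor 2 on a conjectured hard problem about layered graphs, and observe that their hard instances resemble LP gap instances. Jansen and Ohnesorge [8] recently obtained the factor 2 under P ≠ NP, by proving the property of layered graphs that their reduction needs. These reductions are the closest earlier work. Each is designed around a particular scheduling instance, and they do not determine the ratio for FU-Min as a function of $c$.

#### A.3 Our Approach – Turning Every Loose Instance into a Hard Problem

We show that *every* DFG on which the LP bound is loose can be turned into a family of DFGs on which every polynomial-time bound is asymptotically as loose. This requires the assumption NP ⊄ SUBEXP, where $\mathrm{SUBEXP}=\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{n^\epsilon})$. The assumption is implied by the Exponential Time Hypothesis.

The general idea of converting integrality gaps into hardness is known for constraint satisfaction problems under the Unique Games Conjecture [9], [10]. Our conversion uses the layered graphs of [7] instead.

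We also determine the worst case of the LP bound exactly. With $q=\lceil\sqrt c\,\rceil$, it is

$$
\Gamma(c)=\begin{cases} q-1, & (q-1)^2<c\le q^2-q,\\[4pt] q-1+\dfrac{1}{q^2-c+1}, & q^2-q<c\le q^2.\end{cases}\tag{1}
$$

Thus Voyager's bound, shown in [1] to be the tightest of one family of relaxations, has the best worst-case ratio of all polynomial-time bounds under our assumption (see Table I).

| | Rounded LP-Relaxation | Voyager | Any Polynomial-Time Bound |
|---|---|---|---|
| Best ratio at length $c$ | exactly $\Gamma(c)$ | exactly $\Gamma(c)$ | at least $\Gamma(c)$ |
| Assumption | none | none | NP ⊄ SUBEXP |

TABLE I. WORST-CASE QUALITY OF FU LOWER BOUNDS (UNIT-TIME OPERATIONS, FIXED $c$)

Section II states the problem and the main theorems. Section III constructs the worst-case DFGs, and Section IV proves that there are no worse ones. Section V extends the limit to all polynomial-time bounds, and Section VI gives numerical values and consequences.

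## II. Formal Description of the Problem

A DFG $G$ has a set $I$ of $n$ operations, partitioned into types $I_k$, $k\in K$, and an acyclic precedence relation $i\to j$. A *schedule* is a map $\sigma:I\to\{1,\dots,c\}$ with $\sigma(i)<\sigma(j)$ whenever $i\to j$. We consider only DFGs that have a schedule. Let $asap_i$ and $alap_i$ be the earliest and latest steps that $i$ takes in any schedule. Both increase strictly along precedence edges.

The LP-relaxation has variables $x_{i,s}\ge0$, which vanish for $s\notin[asap_i,alap_i]$. Writing $F_i(s)=\sum_{t\le s}x_{i,t}$, its constraints are

$$F_i(c)=1\qquad \forall\, i,\tag{A}$$

$$\sum_{i\in I_k}x_{i,s}\le m_k\qquad\forall\, s,k,\tag{R}$$

$$F_j(s)\le F_i(s-1)\qquad\forall\, s,\ \forall\, i\to j.\tag{P}$$

Given (A), constraint (P) is the precedence constraint of [1]. It holds automatically when $s<asap_j$ or $s>alap_i$. Integer solutions are schedules, and any average of schedules satisfies (A) and (P).

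Let $m_k^{LP}$ be the least feasible value of $m_k$, with the other types unrestricted, and let $m_k^*$ be the least value for integer $\mathbf x$. Given areas $a_k\ge0$, let $A^{LP}$ and $A^*$ be the corresponding minima of $\sum_k a_km_k$. Voyager's bound is $\lceil\underline m_k^*\rceil$, where $\underline m_k^*$ is the value of the Lagrangian dual of the integer program with respect to (P).

It is left open in [1] whether Voyager's bound can ever exceed the rounded LP bound. For unit-time operations it cannot.

*Lemma 1:* $\lceil\underline m_k^*\rceil=\lceil m_k^{LP}\rceil$.

*Proof:* Given in Appendix I.

It therefore suffices to study the LP. We use the standard decomposition of a fractional solution into schedules, which reflects the integrality of the precedence polytope [11]. For $\theta\in(0,1]$, put $\sigma_\theta(i)=\min\{s: F_i(s)\ge\theta\}$. Then

$$\sigma_\theta(i)=s\iff\theta\in(F_i(s-1),F_i(s)].\tag{2}$$

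Each $\sigma_\theta(i)$ is nondecreasing in $\theta$, so (P) gives

$$\sigma_\theta(i)<\sigma_{\theta'}(j)\qquad\text{whenever } i\to j\text{ and }\theta\le\theta'.\tag{3}$$

The main results are the following.

*Theorem 1:* Fix $c\ge1$.

(a) Every DFG satisfies $m_k^*\le\Gamma(c)\,m_k^{LP}+1$, and a schedule within this bound can be found in polynomial time.

(b) For every integer $w\ge1$, there is a DFG with one FU type for which $m_k^*\ge w$ and $m_k^{LP}\le w/\Gamma(c)+1$.

(c) If NP ⊄ SUBEXP, then no polynomial-time lower bound has a ratio smaller than $\Gamma(c)$, even on DFGs with one FU type.

*Theorem 2:* Assume NP ⊄ SUBEXP. Fix $c$, the type set $K$, the areas $a_k$, and constants $\rho>0$ and $b$. Suppose that a polynomial-time bound $L$ satisfies $L\le A^*\le\rho L+b$ on every DFG with types in $K$. Then every such DFG satisfies

$$A^*\le\rho A^{LP}+\sum_{k\in K}a_k .$$

In both theorems, the degree of the polynomial may depend on $c$ and on the other fixed quantities.

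## III. Forming the Worst-Case DFG

This section proves Theorem 1(b). The DFG alternates wide layers with chains, a pattern also used in [7]. In a fractional solution, all the layers can use the same slack. In a schedule, each layer that is spread over two steps consumes a step of slack for itself.

First suppose that $q^2-q<c\le q^2$, and put $p=q^2-c$, so that $0\le p\le q-1$. For $1\le l<q$, define

$$d_l=\begin{cases}q-1,& l\le p,\\ q,& l>p.\end{cases}$$

Take $q$ layers $L_1,\dots,L_q$, each consisting of $w$ mutually independent operations. Between $L_l$ and $L_{l+1}$, insert a chain of $d_l-1$ operations. In the resulting sequence of layers and single operations, every operation precedes all operations that come later in the sequence.

If instead $(q-1)^2<c\le q^2-q$, take the DFG for length $(q-1)^2$ and follow it by a chain of $c-(q-1)^2$ operations.

*Lemma 2:* With one FU type, this DFG satisfies $m_k^*\ge w$ and $m_k^{LP}\le w/\Gamma(c)+1$.

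*Proof:* Given in Appendix II.

## IV. Computing a Schedule from the LP Solution

This section proves Theorem 1(a). Assume $I_k\neq\emptyset$, and let $\mathbf x$ be an LP solution of value $m=m_k^{LP}$. Put

$$M=\lfloor\Gamma(c)\,m\rfloor+1,\qquad \xi=M/m>\Gamma(c)\ge q-1 .$$

The method, shown in Figure 1, is list scheduling [12] with $M$ FUs of type $k$. An unscheduled operation is *ready* if all its predecessors were scheduled in earlier steps. The priority rule uses the number $r$ of *crowded* steps so far, and a threshold $\theta$ that records how far the schedule has fallen behind $\mathbf x$.

```
r = 0;  θ = 0;
for t = 1, ..., c do
    schedule all ready operations whose type is not k;
    if at most M operations of type k are ready then
        schedule all of them;
    else                                        (step t is crowded)
        r = r + 1;
        call a ready operation i of type k urgent if
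            F_i(t) > θ  and  alap_i ≤ t + q − r;
        schedule M ready operations of type k, taking the urgent
            ones first, in nonincreasing order of F_i(t);
        if an urgent operation is left over then
            raise θ to the least F_i(t) among these M operations;
end;
```

Fig. 1. Method for Scheduling with $M$ FUs of Type $k$

*Lemma 3:* After step $t\ge 0$, with the current values of $r$ and $\theta$, every unscheduled operation $i$ satisfies

$$asap_i>t-r,\tag{4}$$

$$F_i(t)\le\theta\quad\text{or}\quad alap_i>t+q-r.\tag{5}$$

*Proof:* Given in Appendix III.

Informally, (4) says that only crowded steps cause delay, and (5) says that an operation far behind $\mathbf x$ still has time to spare.

*Proposition 1:* The method of Figure 1 schedules every operation.

*Proof:* Suppose that some operation is unscheduled after step $c$. We derive a contradiction in four stages.

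**1. There are at most $q$ crowded steps.** Each crowded step executes $M$ operations of type $k$, and $|I_k|\le cm$ by (A) and (R). If there were $q+1$ crowded steps, then $c\ge(q+1)\xi>q^2-1$, so $c=q^2$. But then $\xi>\Gamma(c)=q$, which contradicts $c\ge(q+1)\xi$.

**2. There are exactly $q$ crowded steps, and each raises $\theta$.** The unscheduled operation has $F_i(c)=1$ and $alap_i\le c\le c+q-r$. By (5), the final value of $\theta$ is 1.

Let $t_l$ be the $l$-th crowded step, let $\theta_l$ be the threshold after it, and let $\theta_0=0$. Let $J_l$ be the set of $M$ operations of type $k$ scheduled at $t_l$, and put $e_l=t_l-l+1$. If step $t_l$ raises $\theta$, then every $i\in J_l$ is urgent. Applying Lemma 3 after step $t_l-1$, when $r=l-1$, we obtain

$$F_i(t_l-1)\le\theta_{l-1},\qquad F_i(t_l)\ge\theta_l,\qquad [asap_i,alap_i]\subseteq[e_l,\,e_l+q-1].\tag{6}$$

Constraint (R) at step $t_l$ now gives

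$$\xi(\theta_l-\theta_{l-1})\le1.\tag{7}$$

Since $\xi>q-1$, at least $q$ raises are needed to reach 1. By stage 1, there are exactly $q$ crowded steps, (6) holds for all of them, and $\theta_q=1$.

**3. Consecutive intervals in (6) share at most one step.** We have $e_l\le e_{l+1}$. The $2M$ operations of $J_l\cup J_{l+1}$ have all their LP mass in $[e_l,e_{l+1}+q-1]$. Hence $e_{l+1}-e_l+q\ge2\xi>2q-2$, and so

$$e_{l+1}-e_l\ge q-1 .$$

Call an index $l<q$ *tight* if equality holds, and let $z\le q-1$ be the number of tight indices. Since $e_1\ge1$,

$$c\ge t_q=e_q+q-1\ge q^2-z.\tag{8}$$

In particular $c>q^2-q$, so the second case of (1) applies.

**4. Every tight index lowers the possible value of $\xi$.** Divide $1,\dots,q$ into runs by cutting after every index that is not tight. There are $q-z$ runs.

Consider a run $l,\dots,l'$ with $l<l'$. The interval $[t_l,t_{l'}]$ has $(l'-l)q+1$ steps. We also have $t_l\le e_l+q-1=e_{l+1}$ and $e_{l'-1}+q-1=e_{l'}\le t_{l'}$. By (6), this interval therefore contains

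- mass at least $M(1-\theta_{l-1})$ from $J_l$;
- mass $M$ from each of $J_{l+1},\dots,J_{l'-1}$;
- mass at least $M\theta_{l'}$ from $J_{l'}$.

Summing (R) over the interval and dividing by $m$ gives

$$(l'-l)\xi+\xi(\theta_{l'}-\theta_{l-1})\le(l'-l)q+1 .$$

By (7), this inequality also holds for a run with $l=l'$. Over all the runs, the differences $l'-l$ sum to $z$, and the threshold increments sum to 1. Thus $(z+1)\xi\le zq+q-z$. Together with (8), this yields

$$\xi\le q-1+\frac1{z+1}\le q-1+\frac1{q^2-c+1}=\Gamma(c),$$

which contradicts $\xi>\Gamma(c)$. □

## V. Extending the Limit to All Polynomial-Time Bounds

Sections III and IV concern one particular relaxation. This section shows that its errors are forced on every efficient method. We combine a fixed DFG with an instance of a hard problem. In a YES instance, the result can be scheduled as the LP predicts. In a NO instance, it is essentially no easier to schedule than the original DFG.

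### Step 1: Choosing the Hard Problem

The following problem is due to Bazzi and Norouzi-Fard [7, Hypothesis 5]. Fix integers $H,Q\ge2$ and a real $\varepsilon\in(0,1)$. An instance of $\mathrm{LAYER}(H,Q,\varepsilon)$ has vertex layers $\Omega_1,\dots,\Omega_H$ of equal size $W$, with edges directed from each layer to the next. The task is to distinguish two cases.

- **YES:** There is a labeling $\pi$ of the vertices by $\{1,\dots,Q\}$ that never decreases along an edge, and that gives each label to at least $(1-\varepsilon)W/Q$ vertices of every layer.
- **NO:** Any two sets of at least $\varepsilon W$ vertices, taken from consecutive layers, are joined by an edge.

*Lemma 4:* If NP ⊄ SUBEXP, then $\mathrm{LAYER}(H,Q,\varepsilon)$ has no polynomial-time algorithm, for any fixed $H$, $Q$, and $\varepsilon$.

*Proof:* Given in Appendix IV.

This is the only place where the complexity assumption enters. If the problem is NP-hard, as conjectured in [7], then P ≠ NP suffices for Theorems 1(c) and 2. Jansen and Ohnesorge [8] prove NP-hardness for a layered problem of this kind. We do not rely on their version. Instead, Appendix IV derives the form needed here from a theorem of Khot and Saket [13].

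### Step 2: Forming the Expanded DFG

Fix a DFG $G$ with $n$ operations, a length $c$, and a tolerance $\eta\in(0,1]$. Put

$$\varepsilon=\eta/(4n),\qquad Q=\lceil1/\varepsilon\rceil,\qquad H=\max(c,2).$$

From an instance of $\mathrm{LAYER}(H,Q,\varepsilon)$, build a DFG $G'$ as follows.

- For every operation $i$ of $G$ and every $u\in\Omega_{asap_i}$, create an operation $(i,u)$ of the same type as $i$.
- Put $(i,u)\to(j,v)$ whenever $i\to j$ and the layered graph has a directed path from $u$ to $v$.

The construction takes polynomial time. The DFG $G'$ fits in $c$ steps, because every copy of $i$ can be placed at step $asap_i$.

*Lemma 5:* In the YES case, if $(m_k)_{k\in K}$ is LP-feasible for $G$, then $G'$ has a schedule with at most $W(m_k+\eta)$ FUs of each type $k$.

*Proof:* Given in Appendix V.

*Lemma 6:* In the NO case, if $G'$ has a schedule with $m'_k$ FUs of each type $k$, then $G$ has a schedule with at most $\lceil(1+\eta)m'_k/W\rceil$ FUs of each type $k$.

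*Proof:* Given in Appendix VI.

Informally, the labels of a YES instance let the copies of $G$ follow all the schedules $\sigma_\theta$ side by side. The edges of a NO instance prevent this.

### Step 3: Using a Better Bound to Solve the Hard Problem

*Proof of Theorem 2:* Let $a=\sum_k a_k$, and suppose that some DFG $G$ satisfies $A^*(G)-a>\rho A^{LP}(G)$. Fix this $G$. Choose $\eta>0$, an integer $W_0$, and a rational $\zeta$ such that, for all $W\ge W_0$,

$$A^{LP}(G)+\eta a<\zeta<\frac1\rho\left(\frac{A^*(G)-a}{1+\eta}-\frac bW\right).$$

Instances of $\mathrm{LAYER}(H,Q,\varepsilon)$ with $W<W_0$ have bounded size and can be decided directly. For any other instance, build $G'$ and compute $L(G')$.

In the YES case, Lemma 5 gives

$$L(G')\le A^*(G')\le W\big(A^{LP}(G)+\eta a\big)<\zeta W .$$

In the NO case, Lemma 6 gives $A^*(G)\le(1+\eta)A^*(G')/W+a$. Therefore

$$L(G')\ge\frac{A^*(G')-b}{\rho}>\zeta W .$$

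Comparing $L(G')$ with $\zeta W$ thus decides the instance in polynomial time, contrary to Lemma 4. □

*Proof of Theorem 1(c):* Suppose that a polynomial-time bound has ratio $\rho$ on DFGs with one type. Apply Theorem 2 with this type and area 1 to the DFGs of Lemma 2. It gives $w\le\rho\,(w/\Gamma(c)+1)+1$ for every $w$. Hence $\rho\ge\Gamma(c)$. □

## VI. Values and Consequences

Table II lists the first values of (1). The ratio is 1 for $c\le2$ and is always within 1 of $\sqrt c$.

| $c$ | 3 | 4–6 | 7 | 8 | 9–12 | 13 | 14 | 15 | 16–20 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\Gamma(c)$ | 3/2 | 2 | 7/3 | 5/2 | 3 | 13/4 | 10/3 | 7/2 | 4 | 21/5 |

TABLE II. THE WORST-CASE RATIO FOR SHORT SCHEDULES

Looseness appears in very small DFGs. Take $c=3$ and two layers of three operations, with every operation of the first layer preceding every operation of the second. Voyager's bound is 2, whereas three FUs are required. At lengths 17 to 19, which are among those tested in [1], the worst-case ratio for unit-time DFGs is exactly 4. The exact bounds reported there do not extend to general DFGs of the same length.

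Theorem 1 also settles the approximability of FU-Min in the usual sense.

*Corollary 1:* For fixed $c$ and $\epsilon>0$, unit-time FU-Min has a polynomial-time $(\Gamma(c)+\epsilon)$-approximation algorithm. If NP ⊄ SUBEXP, it has none with a ratio smaller than $\Gamma(c)$.

*Proof:* If $m_k^{LP}\ge1/\epsilon$, use Theorem 1(a). Otherwise $|I_k|<c/\epsilon$. In that case, try every placement of the operations of type $k$, and test it by placing the other operations as early as possible. For the second claim, dividing the FU count of a $\rho$-approximation by $\rho$ gives a lower bound of ratio $\rho$, so Theorem 1(c) applies. □

## VII. Summary and Future Work

For unit-time operations and every fixed schedule length $c$, we have determined the exact worst-case ratio $\Gamma(c)$ of Voyager's FU bound. Unless NP ⊆ SUBEXP, no polynomial-time bound improves this ratio, and none improves the ratio of the LP bound on FU area for fixed types and areas.

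These are worst-case statements, and they leave room for better bounds on particular DFGs. The hard instances have unbounded fan-in, so bounded fan-in may allow smaller ratios. We have not treated multi-cycle operations, and we have not computed the ratio for total area with several FU types.

## Appendix

### I. Proof of Lemma 1

*Proof:* The inequality $m_k^{LP}\le\underline m_k^*$ is standard and is shown in [1, Section V].

For the other direction, let $\mathbf x$ be an optimal LP solution and let $m=\lceil m_k^{LP}\rceil$. With $m_k=m$ fixed, (A) and the constraints (R) for type $k$ define a transportation polytope with integer data. Thus $\mathbf x$ is an average of integer points of this polytope.

Fix nonnegative multipliers for (P). The Lagrangian penalty is affine and is nonpositive at $\mathbf x$, so it is nonpositive at one of these integer points. The Lagrangian subproblem therefore has value at most $m$. This holds for all multipliers, so $\underline m_k^*\le\lceil m_k^{LP}\rceil$. □

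### II. Proof of Lemma 2

*Proof:* Let $q^2-q<c\le q^2$, and write $\Gamma=\Gamma(c)=q-1+1/(p+1)$. With fewer than $w$ FUs, every layer needs at least two steps. The schedule length is then at least

$$2q+\sum_{l<q}(d_l-1)=q^2-p+1=c+1 .$$

Hence $m_k^*\ge w$.

Now put $y_1=0$. Let $y_{l+1}=y_l+\Gamma$ for $l\le p$, and $y_{l+1}=y_l+q$ for $p<l<q$. Then $y_{l+1}-y_l\ge\max(\Gamma,d_l)$, and

$$y_q+\Gamma=(p+1)\Gamma+(q-1-p)q=q^2-p=c .$$

For $\theta\in(0,1]$, place all of $L_l$ at step $\lceil y_l+\theta\Gamma\rceil$, and place the following chain immediately after it. Since $d_l$ is an integer, consecutive layers are at least $d_l$ steps apart. This is therefore a schedule.

Average these schedules over uniform $\theta$. The intervals $(y_l,y_l+\Gamma]$ are disjoint, so the layers contribute at most $w/\Gamma$ to any step. The chain operations are totally ordered, so they contribute at most 1.

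In the remaining case, $\Gamma(c)=\Gamma((q-1)^2)$. The appended chain adds $c-(q-1)^2$ to the length of every schedule, and both conclusions carry over. □

### III. Proof of Lemma 3

*Proof:* Both claims hold at $t=0$. Assume that they hold after step $t-1$, with values $r'\le r$ and $\theta'\le\theta$. Let $i$ be unscheduled after step $t$.

If step $t$ is crowded, then $t-r=t-1-r'$, and (4) is inherited. Otherwise $i$ was not ready, so some predecessor $u$ was unscheduled after step $t-1$. Then $asap_i\ge asap_u+1>t-r$.

Suppose that (5) fails, so that $F_i(t)>\theta$ and $alap_i\le t+q-r$. Every predecessor $u$ of $i$ then satisfies

$$F_u(t-1)\ge F_i(t)>\theta',\qquad alap_u\le t-1+q-r'.$$

By induction, every predecessor was scheduled by step $t-1$, so $i$ was ready. Thus step $t$ was crowded, and $i$ was an urgent operation that was left over. The update rule then gives $\theta\ge F_i(t)$, a contradiction. □

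### IV. Proof of Lemma 4

We use the following result, in which $N(\cdot)$ denotes the neighborhood.

*Theorem (Khot and Saket [13]):* Let $\tau,\gamma>0$ be constants. Unless NP ⊆ SUBEXP, no algorithm, given a constant $\beta>0$ and a bipartite graph with sides $V$ and $U$, runs in polynomial time and distinguishes the following cases.

- **YES:** Some $S\subseteq V$ has $|S|\ge\beta|V|$ and $|N(S)|\le\gamma|U|$.
- **NO:** Every $S\subseteq V$ with $|S|\ge\tau\beta|V|$ has $|N(S)|\ge(1-\gamma)|U|$.

Here $\beta$ is treated as a constant, so the polynomial may depend on it.

Let $Y_t=\{v_1,\dots,v_t\}$ be a set of $t$ independent uniform samples from $V$. Call a family $\mathcal F$ of subsets of $V$ *increasing* if it is closed under taking supersets. Define

$$P(Y)=\begin{cases}\{v\in V: Y\cup\{v\}\in\mathcal F\},& Y\notin\mathcal F,\\ \emptyset,& Y\in\mathcal F,\end{cases}\qquad h(Y)=\frac{|P(Y)|}{|V|}.$$

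The next lemma is a form of the isoperimetric inequalities of Margulis [14] and Talagrand [15]. We give a direct proof.

*Lemma 7:* Let $\mathcal F$ be increasing, and let $t\ge1$ and $\kappa>0$. Put

$$g=\Pr[Y_t\in\mathcal F],\qquad \Delta=g-\Pr[Y_{t-1}\in\mathcal F],\qquad p=\Pr[h(Y_{t-1})>\kappa/t].$$

Then $g(1-g)\le\kappa+\sqrt{t\Delta p}$.

*Proof:* Note that $\Delta=\mathbb E\,h(Y_{t-1})$. Consider the martingales

$$f_j=\Pr[Y_t\in\mathcal F\mid v_1,\dots,v_j],\qquad p_j=\Pr[h(Y_{t-1})>\kappa/t\mid v_1,\dots,v_j].$$

Fix $j<t$ and condition on $v_1,\dots,v_j$. Let $Y$ and $Y'$ be independent completions of this prefix to $t-1$ samples. As a function of $v=v_{j+1}$, we have $f_{j+1}=\Pr[Y\in\mathcal F]+\Pr[v\in P(Y)]$, and the first term does not depend on $v$. The conditional variance of $f_{j+1}$ is therefore at most

$$\mathbb E_v\big[\Pr[v\in P(Y)]^2\big]=\mathbb E\,\frac{|P(Y)\cap P(Y')|}{|V|}\le\frac\kappa t+p_j\,\mathbb E\,h(Y).$$

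The inequality follows by separating the cases $h(Y')\le\kappa/t$ and $h(Y')>\kappa/t$.

Now remove the conditioning. For $\lambda>0$, let $T$ be the first $j<t$ with $p_j>\lambda$, and let $T=t$ if there is none. The maximal inequality for nonnegative martingales gives $\Pr[T<t]\le p/\lambda$. By orthogonality of martingale increments,

$$g(1-g)=\sum_{j<t}\mathbb E\big[\mathbf 1_{j<T}(f_{j+1}-f_j)^2\big]+\mathbb E\big[f_T(1-f_T)\big]\le\kappa+\lambda t\Delta+\frac p{4\lambda}.$$

Taking the infimum over $\lambda$ completes the proof. □

*Proof of Lemma 4:* We reduce the Khot–Saket problem to $\mathrm{LAYER}(H,Q,\varepsilon)$.

**Parameters.** Put

$$\delta=\varepsilon/4,\qquad D=\lceil6HQ/\varepsilon\rceil,\qquad B=\lceil\delta^{-2}\rceil,\qquad\Lambda=\lceil64D/\delta^3\rceil .$$

Define $s_1=0$ and $s_{\ell+1}=Bs_\ell+\Lambda$, and choose

$$\tau=\frac{\delta}{16D},\qquad\gamma=\frac{\varepsilon}{6Qs_H}\le\frac12 .$$

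None of these constants depends on $\beta$. Given $\beta\in(0,1]$, put $d=\lceil1/\beta\rceil$ and $r_\ell=(D+\ell)d$ for $0\le\ell\le H$. Then $r_\ell\le2Dd\le4D/\beta$. We may assume $|V|\ge6Qr_0/\varepsilon$, since otherwise all subsets of $V$ can be examined in polynomial time.

**Construction.** Every layer is a copy of $V^{r_H}\times U^{s_H}$, which has polynomial size for constant $\beta$. For a tuple $\omega=(v_1,\dots,v_{r_H},u_1,\dots,u_{s_H})$, define the following subsets of $V$:

$$Y_t=\{v_1,\dots,v_t\},\qquad X_s=N(u_1)\cup\dots\cup N(u_s),\qquad Z_\ell=Y_{r_\ell}\cup X_{s_\ell}.$$

Join $\omega\in\Omega_\ell$ to $\omega'\in\Omega_{\ell+1}$ if $Z_\ell(\omega)\subseteq Z_{\ell+1}(\omega')$. All probabilities below refer to a uniform tuple.

**The YES case.** Number the elements of $S$ from 1 to $|S|$. Let $\phi(Z)$ be the largest number of an element of $Z\cap S$, or 0 if there is none. Let $\Psi$ be the distribution function of $\phi(Y_{r_0})$, and write $\varepsilon'=\varepsilon/(6Q)$.

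The variable $\phi(Y_{r_0})$ equals 0 with probability at most $(1-\beta)^{Dd}\le e^{-D}\le\varepsilon'$. It takes any other given value with probability at most $r_0/|V|\le\varepsilon'$. Hence, for $y\in[0,1]$,

$$y-\varepsilon'\le\Pr[\Psi(\phi(Y_{r_0}))\le y]\le y.\tag{9}$$

The set $X_{s_\ell}$ meets $S$ with probability at most $s_H\gamma=\varepsilon'$. By symmetry among the samples, $\phi(Y_{r_\ell})>\phi(Y_{r_0})$ has probability at most $(r_\ell-r_0)/r_\ell\le H/D\le\varepsilon'$. Thus $\phi(Z_\ell)=\phi(Y_{r_0})$ except with probability at most $2\varepsilon'$.

Give $\omega\in\Omega_\ell$ the label $\max\{1,\lceil Q\,\Psi(\phi(Z_\ell(\omega)))\rceil\}$. Since $\phi$ is monotone under inclusion, labels never decrease along an edge. By (9), each label occupies a fraction at least $1/Q-3\varepsilon'\ge(1-\varepsilon)/Q$ of each layer.

**The NO case.** Take a set of at least $\varepsilon W$ vertices in $\Omega_\ell$, where $\ell<H$. Let $\mathcal F$ consist of all supersets of their sets $Z_\ell$. A vertex $\omega'\in\Omega_{\ell+1}$ is adjacent to the chosen set exactly when $Z_{\ell+1}(\omega')\in\mathcal F$. It therefore suffices to show that

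$$\Pr[Z_{\ell+1}\in\mathcal F]>1-\varepsilon .$$

For a fixed set $X\subseteq V$, put $g_t(X)=\Pr[Y_t\cup X\in\mathcal F]$. This is nondecreasing in both $t$ and $X$. Write $r=r_\ell$, so that $r_{\ell+1}=r+d$.

Since $\mathbb E\,g_r(X_{s_\ell})\ge4\delta$, we have $\Pr[g_r(X_{s_\ell})\ge\delta]\ge\delta$. The set $X_{Bs_\ell}$ is a union of $B$ independent copies of $X_{s_\ell}$. Therefore

$$\Pr[g_r(X_{Bs_\ell})\ge\delta]\ge1-(1-\delta)^B\ge1-\delta.\tag{10}$$

Fix an outcome of $X_{Bs_\ell}$ in this event, and add the next $\Lambda$ neighborhoods to it one at a time. Call the current set $X$ *unfinished* if $g_{r+d}(X)\le1-\delta$. We measure progress by

$$\Phi(X)=\frac1d\sum_{t=r+1}^{r+d}g_{t-1}(X)\in[0,1].$$

Suppose that $X$ is unfinished. Then $g_t(X)\in[\delta,1-\delta]$ for $r\le t\le r+d$, so $g_t(X)(1-g_t(X))\ge\delta/2$. For each $t=r+1,\dots,r+d$, apply Lemma 7 with $\kappa=\delta/4$ to the family $\{Y:Y\cup X\in\mathcal F\}$. The resulting quantities $\Delta_t$ and $p_t$ satisfy

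$$\Delta_tp_t\ge\frac{\delta^2}{16t}\ge\frac{\delta^2}{32Dd}.$$

The $\Delta_t$ are positive and sum to at most 1, so $\sum_t1/\Delta_t\ge d^2$. It follows that

$$\frac1d\sum_tp_t\ge\frac{\delta^2}{32D}.$$

With probability $p_t$, the set $P(Y_{t-1})$ has density greater than $\kappa/t\ge\tau\beta$. By the NO condition, a uniformly chosen neighborhood $N(u)$ then meets it with probability at least $1/2$. When this happens, $Y_{t-1}\cup X\notin\mathcal F$ but $Y_{t-1}\cup X\cup N(u)\in\mathcal F$. Consequently,

$$\mathbb E_u\,\Phi(X\cup N(u))-\Phi(X)\ge\frac{\delta^2}{64D}.$$

The value of $\Phi$ never decreases, and its total increase is at most 1. If the last set is unfinished, then so were all the earlier ones. The last set is therefore unfinished with probability at most $64D/(\delta^2\Lambda)\le\delta$. Combining this with (10) gives

$$\Pr[Z_{\ell+1}\in\mathcal F]\ge(1-\delta)^3>1-\varepsilon .$$

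The reduction thus preserves both cases, and the lemma follows from the Khot–Saket theorem. □

### V. Proof of Lemma 5

*Proof:* Let $\mathbf x$ be a fractional solution for $G$ with the given values $m_k$. Place $(i,u)$ at step $\sigma_{\pi(u)/Q}(i)$. Labels never decrease along paths, so (3) shows that this is a schedule of $G'$.

By (2), at most $Qx_{i,s}+1$ labels send a copy of $i$ to step $s$. Any set of $j$ labels occupies a fraction of a layer that is at most

$$1-\frac{(Q-j)(1-\varepsilon)}Q\le\frac jQ+\varepsilon .$$

Hence at most $W(x_{i,s}+2\varepsilon)$ copies of $i$ are placed at step $s$. Summing over $I_k$ gives at most $W(m_k+2\varepsilon n)\le W(m_k+\eta)$ operations of type $k$ in each step. □

### VI. Proof of Lemma 6

*Proof:* In the NO case, a set of at least $\varepsilon W$ vertices in one layer has more than $(1-\varepsilon)W\ge\varepsilon W$ neighbors in the next layer. By induction, any two sets of at least $\varepsilon W$ vertices in different layers are joined by a directed path from the lower layer to the higher one.

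Consider the given schedule of $G'$, and put $e=\lceil\varepsilon W\rceil$. List the steps of the $W$ copies of $i$ in nondecreasing order. Let $lo_i$ be the $e$-th entry and $hi_i$ the $e$-th entry from the end. Since $\varepsilon\le1/4$, we have $lo_i\le hi_i$.

Let $i\to j$. At least $\varepsilon W$ copies of $i$ run at step $hi_i$ or later, and at least $\varepsilon W$ copies of $j$ run at step $lo_j$ or earlier. By the first paragraph, one of the former precedes one of the latter in $G'$. Thus $hi_i<lo_j$. It follows that *every* assignment of the operations $i$ to steps in $[lo_i,hi_i]$ is a schedule of $G$.

At least $W-2(e-1)\ge(1-2\varepsilon)W$ copies of $i$ run within $[lo_i,hi_i]$. Let $x_{i,s}$ be the fraction of these copies that run at step $s$. Then $\sum_sx_{i,s}=1$, and

$$\sum_{i\in I_k}x_{i,s}\le\frac{m'_k}{(1-2\varepsilon)W}\le\frac{(1+\eta)m'_k}W .$$

Round the right-hand sides up to integers. Integrality of the transportation polytope now gives an assignment of each $i$ to a step in $[lo_i,hi_i]$ that respects these capacities. This is the required schedule. □
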